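\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{asum}{Assumption}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Matched Disturbance Rejection for Port-Hamiltonian Systems Coupled to Unknown Generators of Any Given Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stabilized port-Hamiltonian plant whose disturbance generator exchanges energy with it and has dynamics that depend on the plant state. When the storage matrix of the generator is unknown, the available designs need either a generator order not exceeding the number of inputs, or algebraic constraints on the estimator state. We remove both requirements. For an interconnection acting through the input channel, we construct a smooth, time-invariant, finite-dimensional controller. It measures the plant state and uses only the plant model, a bound on the generator order, and a level above the initial plant energy. If the generator frozen at the equilibrium is detectable, the plant state converges and its energy stays below that level, even when the generator is active. If, moreover, the generator is dissipative and the plant has a nondegenerate energy minimum and a stabilizable linearization, then all signals are bounded, including the adaptive gain. No excitation is required. Unmatched interconnections are treated for dissipative generators with known structure matrices and unknown storage, under additional detectability or damping conditions. Two examples show that the additional conditions on the plant cannot simply be omitted, whatever controller is used.
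\end{abstract}

\section{Introduction}\label{s1}
A disturbance produced by a physical device is often influenced by the system that it disturbs. A vibrating load, for instance, draws energy from its support, and its frequencies may change with the configuration of that support. The generator is then part of the feedback loop. Its amplitude and spectrum are not fixed in advance, so their regularity has to be proved together with the convergence of the plant.

The port-Hamiltonian (PH) formalism describes such an exchange by a power-preserving interconnection. It is also the form in which energy-shaping methods deliver a stabilized plant~\cite{ida}. The task is to add an outer loop that restores convergence when a generator is attached, using as little information about the generator as possible.

For exogenous disturbances the theory is well developed. Integral action handles constant disturbances in PH systems~\cite{or,fe1}, and a sinusoid of unknown frequency is treated in~\cite{fe2}. Adaptive internal models cover autonomous linear exosystems with unknown parameters~\cite{nik,sim,hh}. Recently, Harandi~\cite{h2} allowed drifting amplitudes and frequencies whose rates satisfy integrability conditions. That design needs a map $\beta$ for which $(\partial\beta/\partial x)G$ is constant and injective, where $G$ is the input matrix. Zha and Zhang~\cite{zz} treat linear time-varying systems whose coefficients are known functions of time and of an unknown parameter. In these works the plant does not act on the generator.

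The closest work is that of Harandi et al.~\cite{h1}, who introduced the coupled model studied here and gave two results for an unknown storage matrix. Their Theorem~2 concerns a matched interconnection and needs a rank condition that forces the generator order $n'$ to be at most the number $m$ of inputs. This excludes one oscillator acting on a single-input plant. Their Theorem~3 concerns an interconnection orthogonal to the input channel. It allows $n'>m$, but imposes algebraic identities on a regressor built from the estimator state. For a fully unknown symmetric storage matrix, these identities hold only when the estimate of the generator state is zero (Remark~\ref{re2}).

Here the storage matrix is not estimated at all. An adaptive internal model learns the generator as it behaves at the desired equilibrium. A second observer tracks what that model misses, with a gain that grows faster than any exponential of the accumulated mismatch. The contributions are the following.
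\begin{itemize}
\item For a matched interconnection, convergence is proved for every generator of order at most a given $N$ that is detectable at the equilibrium. Its storage matrix, output matrix and state-dependent structure matrices may all be unknown, and its damping may have any sign. The plant energy stays below any prescribed level that exceeds its initial value. Detectability can be dropped at the price of a diverging gain (Theorem~\ref{th1}(i)).
\item For dissipative detectable generators, all signals are bounded and the gain converges, provided that the plant has a nondegenerate energy minimum and a stabilizable linearization (Theorem~\ref{th1}(ii)). This is the main result.
\item For dissipative generators with known structure matrices and unknown storage, an orthogonal interconnection is handled under a LaSalle condition on the coupled system (Theorem~\ref{th2}). An arbitrary interconnection is handled, with bounded signals, if the energy minimum is nondegenerate, the unactuated directions are damped and the matched disturbance is detectable (Theorem~\ref{th3}).
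\end{itemize}

The building blocks are known. The filter parametrization is a form of the canonical internal model~\cite{nik,sim}. The second observer is a first-order disturbance observer~\cite{chen}, and an observer was combined with an adaptive internal model in~\cite{wk}. Derivatives are avoided as in immersion and invariance~\cite{ao} and in~\cite{h1}. Monotone gains come from universal stabilization~\cite{wb}, the barrier from funnel control~\cite{irs}, and Lyapunov cross terms from cascade design~\cite{jsk}. What we add is the gain law and the analysis that make these tools work for a generator that is driven and modulated by the plant.

\textbf{Notation}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $|v|_M^2=v^\top Mv$. A subscript $*$ means evaluation at $x^*$, and $\tilde x=x-x^*$. The derivative of a matrix function $B$ in the direction $v$ is $DB[v]$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the system and on the solution, but not on time, and the controller never uses them.

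\section{Main Results}\label{s2}
We first write the generator as a time-invariant system plus a mismatch that vanishes at the equilibrium. We then construct an estimator for the total action of the generator on the plant, and close the loop for matched and for unmatched interconnections.

\subsection{Problem formulation}
The model of~\cite{h1} is
\begin{equation}\label{dyn}
\begin{aligned}
\dot x&=F_1(x)\nabla H_1(x)+J(x)L_m\omega+G(x)(u-d),\\
\dot\omega&=-J^\top(x)\nabla H_1(x)+F_2(x)L_m\omega,\qquad d=G_\omega^\top L_m\omega,
\end{aligned}
\end{equation}
with $x\in\R^n$, $\omega\in\R^{n'}$ and $u\in\R^m$. Only $x$ is measured, and all functions are smooth. The matrix $G(x)$ has full column rank, while $G_\omega$ and $L_m=L_m^\top\succ0$ are constant. Put $R_i=-\frac12(F_i+F_i^\top)$. We always assume $R_1\succeq0$ and $H_1\ge H_1(x^*)=0$. The generator is \emph{dissipative} if $R_2(x)\succeq0$ for all $x$, which is assumed only where stated. Its energy is $H_2=\frac12|\omega|^2_{L_m}$, and $H=H_1+H_2$. The designer knows $F_1,H_1,G$ and an integer $N\ge n'$. Define
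\[
f=F_1\nabla H_1,\qquad G^+=(G^\top G)^{-1}G^\top,\qquad P=GG^+,\qquad Q=\nabla^2H_1(x^*).
\]
The first assumption is the global form of the standing assumption of~\cite{h1}. The second is used only for boundedness.

\begin{asum}\label{as1}
$H_1$ is radially unbounded, and $x^*$ is a globally asymptotically stable equilibrium of $\dot x=f(x)$.\hfill$\square$
\end{asum}
\begin{asum}\label{as2}
$Q\succ0$, and the pair $(F_{1*}Q,G_*)$ is stabilizable.\hfill$\square$
\end{asum}

Assumption~\ref{as2} holds, for example, if $x^*$ is locally exponentially stable for $\dot x=f(x)$. It implies that
\[
A:=(F_{1*}-P_*)Q
\]
is Hurwitz. Indeed, $QA+A^\top Q=-2Q(R_{1*}+P_*)Q\preceq0$. An eigenvector $v$ of $A$ with imaginary eigenvalue would satisfy $R_{1*}Qv=0$ and $G_*^\top Qv=0$. Then $Qv$ would be a left eigenvector of $F_{1*}Q$, with imaginary eigenvalue, that annihilates $G_*$. This contradicts stabilizability.

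Set $z=L_m\omega$, $B=J-GG_\omega^\top$ and $S=L_mF_{2*}$. The \emph{total disturbance} is $b=B(x)z$, and (\ref{dyn}) becomes
\begin{equation}\label{fro}
\dot x=f+Gu+b,\qquad \dot z=Sz+\Delta_1,\qquad b=B_*z+\Delta_2,
\end{equation}
where $\Delta_1=L_m\big((F_2-F_{2*})z-J^\top\nabla H_1\big)$ and $\Delta_2=(B-B_*)z$. Write $\Delta=(\Delta_1,\Delta_2)$. Let $\mathcal S$ be the spectral subspace of $S$ for the closed right half-plane, and let
\[
\mathcal N=\{v\in\mathcal S:\ B_*S^jv=0\ \text{for all }j\ge0\}.
\]
Thus $\mathcal N=\{0\}$ means that $(B_*,S)$ is detectable.

The size of the mismatch is governed by
\[
\rho_0(x)=\|F_2-F_{2*}\|^2+\|B-B_*\|^2+\|DB-(DB)_*\|^2+|J^\top\nabla H_1|^2 .
\]
The controller uses a domain $\mathcal D$ and a function $\rho$ on it, chosen in one of two ways:
\begin{align}
\mathcal D&=\R^n, & \rho&=\rho_0;\tag{M1}\\
\mathcal D&=\{x:H_1(x)<\kappa\}, & \rho&=\frac{|\tilde x|^2}{(\kappa-H_1(x))^2},\qquad \kappa>0\text{ arbitrary}.\tag{M2}
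\end{align}
Choice (M1) needs $F_2,J,G_\omega$ but not $L_m$, which is the information assumed in~\cite{h1}. Choice (M2) needs none of them. Under Assumption~\ref{as1}, both choices satisfy $\rho_0\le c\rho$ on $\mathcal D$, and $\rho\le c|\tilde x|^2$ on compact subsets of $\mathcal D$. Hence, on $\mathcal D$,
\begin{equation}\label{mis}
|\Delta|^2\le c\rho(1+|z|^2),\qquad \|B-B_*\|^2\le c\rho,\qquad \|DB\|^2\le c(1+\rho).
\end{equation}

\subsection{Estimation of the total disturbance}
Introduce the filters
\begin{equation}\label{fil}
\xi_0=x-\chi,\qquad \dot\chi=f+Gu+\xi_0,\qquad \dot\xi_j=\xi_{j-1}-\xi_j\quad(1\le j\le N),
\end{equation}
and put $\xi=\operatorname{col}(\xi_1,\dots,\xi_N)\in\R^{nN}$. For every input, $\dot\xi_0=b-\xi_0$. The following parametrization is proved in Appendix~\ref{apA}.

\begin{lem}\label{lm1}
There is a linear function $\eta$ of $(z,\xi_0,\xi)$ with the following properties, in which all matrices are constant.
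\begin{enumerate}
\item $\dot\eta=A_\eta\eta+B_\eta\Delta$ with $A_\eta$ Hurwitz, and $(\xi_0,\xi)$ is a linear function of $(z,\eta)$.
\item For each matrix $C$ that vanishes on $\mathcal N$, there are $\Theta_C,K_C$ such that $Cz=\Theta_C\xi+K_C\eta$.
\item $\dot\xi=A_\xi\xi+K_\xi\eta$ for some $A_\xi,K_\xi$.\hfill$\square$
\end{enumerate}
\end{lem}

Let $\phi(s)=se^{-1/s}$ for $s>0$ and $\phi(s)=0$ otherwise. This function is smooth and nondecreasing, and $\phi(s)\ge s-1$. Fix $\nu\in\{0,1\}$, the case of main interest being $\nu=0$. The controller consists of (\ref{fil}), the further states $\Psi\in\R^{n\times nN}$, $q\in\R^n$, $k\ge0$, and the equations
\begin{subequations}\label{con}
\begin{align}
\gamma&=\exp(k^2),\qquad \hat\Theta=\Psi+\xi_0\xi^\top,\qquad p=q+\gamma\xi_0,\qquad \hat b=\hat\Theta\xi+p,\\
u&=-G^+(\hat b+\nabla H_1),\qquad w=f+Gu+\hat b,\\
\dot k&=\nu+(1+\rho)(\rho+|w|^2)+\phi(|\xi|^2-k),\label{k}\\
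\dot\Psi&=(\xi_0-\hat\Theta\xi)\xi^\top-\xi_0\dot\xi^\top,\qquad
\dot q=\gamma(\xi_0-\hat b)-\dot\gamma\xi_0 .
\end{align}
\end{subequations}
Here $\dot\xi$ and $\dot\gamma=2k\gamma\dot k$ are given by (\ref{fil}) and (\ref{k}). No measurement is differentiated, and the controller is smooth for $x\in\mathcal D$.

By Lemma~\ref{lm1} with $C=B_*$, we can write $b=\Theta\xi+\varepsilon$, where $\varepsilon=K\eta+\Delta_2$. Define
\[
\tilde\Theta=\hat\Theta-\Theta,\qquad r=b-\hat\Theta\xi=\varepsilon-\tilde\Theta\xi,\qquad e=\hat b-b=p-r .
\]
Substituting $\dot\xi_0=b-\xi_0$ gives
\begin{equation}\label{cl}
\dot{\tilde\Theta}=r\xi^\top,\qquad \dot p=-\gamma e,\qquad
\dot x=w-e=(F_1-P)\nabla H_1+(I-P)Jz-Pe .
\end{equation}
Since $\dot\gamma\ge0$, it follows that
\[
\frac{d}{dt}\|\tilde\Theta\|^2=|\varepsilon|^2-|r|^2-|\tilde\Theta\xi|^2,\qquad
\frac{d}{dt}\frac{|p|^2}{\gamma}\le-2p^\top e=|r|^2-|p|^2-|e|^2 .
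\]
As $A_\eta$ is Hurwitz, there is $M\succ0$ with $\frac{d}{dt}|\eta|_M^2\le-|\eta|^2-|\varepsilon|^2+c|\Delta|^2$. Adding the three relations yields
\begin{equation}\label{E}
E:=|\eta|_M^2+\|\tilde\Theta\|^2+\frac{|p|^2}{\gamma},\qquad
\dot E\le-|\eta|^2-|\tilde\Theta\xi|^2-|p|^2-|e|^2+c|\Delta|^2 .
\end{equation}

This does not yet give $e\in L^2$, because $\Delta$ depends on the closed-loop trajectory. The next lemma closes that gap. Call a signal \emph{tame} if its norm at time $t$ is at most $c\exp(ck(t))$.

\begin{lem}\label{lm2}
Let Assumption~\ref{as1} hold. Consider a maximal solution of (\ref{dyn}), (\ref{fil}), (\ref{con}) with $x\in\mathcal D$, defined on $[0,T)$, and suppose that $z$ is tame. Then:
\begin{enumerate}
\item $\int_0^T\gamma|e|^2dt<\infty$.
\item If $k$ is bounded, so are $z,\xi_0,\xi,\hat\Theta$ and $p$.
\item If $x$ is bounded, so is $e$.
\item If $x$ stays in a compact subset of $\mathcal D$, then $T=\infty$.\hfill$\square$
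\end{enumerate}
\end{lem}

\pf Call a signal $v$ \emph{square-tame} if $\int_0^t|v|^2$ is tame. Since $k$ is nondecreasing, a tame signal times a square-tame signal is square-tame. Any $v$ with $|v|^2\le c\exp(ck)\dot k$ is also square-tame.

By (\ref{mis}) and $\rho\le\dot k$, the signal $\Delta$ is square-tame. Integrating (\ref{E}) shows that $E$ is tame and that $\eta,\tilde\Theta\xi,p,e$ and $r=p-e$ are square-tame. Hence $\eta$ and $\tilde\Theta$ are tame, and so are $\xi_0,\xi$ by Lemma~\ref{lm1}. If $k$ is bounded, this proves 1)--3), because $e=\hat b-B(x)z$.

Suppose now that $k$ is unbounded. We first show that $\tilde\Theta A_\xi\xi$ is square-tame. The vector $g=\operatorname{vec}\tilde\Theta\otimes\xi$ satisfies
\[
\dot g=(I\otimes A_\xi)g+v,\qquad |v|\le c\big(|r||\xi|^2+\|\tilde\Theta\||\eta|\big),
\]
so $v$ is square-tame. There is a constant matrix $C$ with $Cg=\tilde\Theta\xi$ and $C(I\otimes A_\xi)g=\tilde\Theta A_\xi\xi$. The claim follows from Lemma~\ref{lm3} in Appendix~\ref{apB}.

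Differentiating $r=K\eta+\Delta_2-\tilde\Theta\xi$ and using $\dot x=w-e$ gives $\dot r=h-DB[e]z$, where
\[
h=K\dot\eta-|\xi|^2r-\tilde\Theta A_\xi\xi-\tilde\Theta K_\xi\eta+(B-B_*)\dot z+DB[w]z .
\]
The first four terms are square-tame by what precedes. By (\ref{mis}) and (\ref{k}), the squared norms of the last two are at most
\[
c(1+\rho)(\rho+|w|^2)(1+|z|^2)\le c\exp(ck)\dot k .
\]
So $h$ is square-tame. Splitting $[0,T)$ into the intervals on which $j\le k<j+1$, we obtain
\begin{equation}\label{sum}
\int_0^T\frac{|h|^2}{\gamma}\,dt\le\sum_{j\ge0}c\exp\big(c(j+1)-j^2\big)<\infty .
\end{equation}
Moreover, $|DB[e]z|^2\le c\exp(ck)(1+\dot k)|e|^2$. From $\dot e=-\gamma e-\dot r$ and Young's inequality,
\[
\frac{d}{dt}|e|^2\le-\gamma|e|^2+\frac{c\exp(ck)}{\gamma}(1+\dot k)|e|^2+\frac{2|h|^2}{\gamma}.
\]
Since $k\to\infty$, we have $c\exp(ck)/\gamma\le\gamma/2$ from some time $t_0<T$ on. For $t\ge t_0$, therefore,
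\[
\frac{d}{dt}|e|^2+\frac\gamma2|e|^2\le c\exp(ck-k^2)\,\dot k\,|e|^2+\frac{2|h|^2}{\gamma}.
\]
The coefficient of $|e|^2$ on the right is integrable on $[0,T)$. By (\ref{sum}) and Gronwall's inequality, $e$ is bounded and $\gamma|e|^2$ is integrable. This proves 1) and 3).

For 4), suppose $T<\infty$. Then $z$ solves an affine equation with bounded coefficients on a finite interval, so $z$, $b$ and $\xi$ are bounded. By 3) and (\ref{cl}), $w$ is bounded. Thus $\dot k$, and hence $k$, is bounded. By 2), the whole state stays in a compact subset of its domain, which contradicts maximality.\eop

\subsection{Matched interconnection}
When $J=GJ_n$, the whole of $b$ lies in the input channel and can be cancelled. Cancellation destroys the power balance between plant and generator, however, so the boundedness of $\omega$ needs a separate argument.

\begin{theorem}\label{th1}
Let Assumption~\ref{as1} hold, let $n'\le N$, and let $J(x)=G(x)J_n(x)$. Apply (\ref{fil}), (\ref{con}) with either (M1) or (M2), from any initial state with $x(0)\in\mathcal D$ and $k(0)\ge0$. Suppose that at least one of the following holds:
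\[
\text{(a) }\mathcal N=\{0\};\qquad\quad \text{(b) }J=0\text{ and }R_2\succeq0;\qquad\quad\text{(c) }\nu=1 .
\]
\begin{itemize}
\item[(i)] The solution exists for all $t\ge0$, $x$ stays in a compact subset of $\mathcal D$, $\hat b-b\in L^2$, and $x\to x^*$.
\item[(ii)] If, in addition, $\nu=0$, $R_2\succeq0$ and Assumption~\ref{as2} holds, then $\omega$, $u$ and all controller states are bounded. The gain $\gamma$ has a finite limit, $x-x^*\in L^2$, and $u-d+J_nL_m\omega\to0$.\hfill$\square$
\end{itemize}
\end{theorem}

\pf Here $(I-P)J=0$, so (\ref{cl}) gives
\begin{equation}\label{H1}
\dot x=(F_1-P)\nabla H_1-Pe,\qquad \dot H_1\le-\tfrac12|P\nabla H_1|^2+\tfrac12|e|^2 .
\end{equation}

\emph{Step 1: $z$ is tame.} In case (b), $H_2$ is nonincreasing. In case (c), $1+\rho\le\dot k$, so (\ref{fro}) and (\ref{mis}) give $\frac{d}{dt}|z|^2\le c\dot k(1+|z|^2)$, and Gronwall's inequality applies. In case (a), Lemma~\ref{lm1} with $C=I$ gives
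\begin{equation}\label{zz}
z=\Theta_z\xi+K_z\eta .
\end{equation}
Consequently $\frac{d}{dt}|z|^2\le-|z|^2+c(|\xi|^2+|\eta|^2)+|\Delta|^2$. Also $|\xi|^2\le1+k+\dot k$ by (\ref{k}). For large $\mu$, the function $U=1+|z|^2+\mu|\eta|_M^2$ therefore satisfies
\[
\dot U\le-\lambda U+c_1(1+k)+c_1\dot kU
\]
with some $\lambda,c_1>0$. Then $\bar U=\exp(-c_1k)U$ obeys $\dot{\bar U}\le-\lambda\bar U+c$ and is bounded. So Lemma~\ref{lm2} applies in all three cases.

\emph{Step 2: $x$ stays in a compact subset of $\mathcal D$.} Since $\gamma\ge1$, we have $e\in L^2(0,T)$. By (\ref{H1}), $x$ is bounded, and hence so is $e$. This settles (M1).

For (M2), put $\delta=\kappa-H_1(x)>0$. Whenever $\delta\le\kappa/2$, the norm $|\tilde x|$ is bounded away from zero, and so
\[
\frac{d}{dt}\frac1\delta=\frac{\dot H_1}{\delta^2}\le\frac{c}{\delta^2}\le c\rho\le c\dot k .
\]
Hence $\delta\ge1/(c(1+k))$ on $[0,T)$. If $k$ is bounded, we are done. Otherwise, (\ref{H1}) and part 1) of Lemma~\ref{lm2} give, for $s\le t<T$,
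\[
\delta(t)\ge\delta(s)-\frac{1}{2\gamma(s)}\int_s^T\gamma|e|^2\ge\frac{1}{c(1+k(s))}-c\exp(-k(s)^2).
\]
Fix $s$ with $k(s)$ so large that the right side is positive. Then $\inf\delta>0$. In all cases Lemma~\ref{lm2} now gives $T=\infty$.

\emph{Step 3: convergence.} By (\ref{H1}), $P\nabla H_1\in L^2$, so $\dot x-f(x)\in L^2$. By Lemma~\ref{lm4} in Appendix~\ref{apB}, every limit point of $x$ lies on a solution of $\dot x=f(x)$ that is bounded on $\R$. A globally asymptotically stable equilibrium attracts compact sets uniformly, so the only such solution is $x^*$. This proves (i).

\emph{Step 4: $z$ is bounded under the hypotheses of (ii).} By (\ref{H1}),
\begin{equation}\label{lin}
\dot{\tilde x}=A\tilde x-Pe+O(|\tilde x|^2)=A\tilde x-P_*e+O(|\tilde x|^2+|e|^2).
\end{equation}
Since $A$ is Hurwitz, $\tilde x\to0$ and $e\in L^2$, a quadratic Lyapunov function for $A$ gives $\tilde x\in L^2$.

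In case (b), $z$ is bounded already. In case (a), suppose that $Z(t)=1+\max_{s\le t}|z(s)|$ tends to infinity. We have $|\Delta|\le cZ|\tilde x|$, so dominated convergence gives $\int_0^t|\Delta|^2=o(Z(t)^2)$. By (\ref{E}),
\begin{equation}\label{small}
\max_{s\le t}E(s)+\int_0^t\big(|\Delta|^2+|\eta|^2+|p|^2+|r|^2\big)=o(Z(t)^2).
\end{equation}
Dissipativity gives
\begin{equation}\label{a1}
\dot H_2\le-z^\top J^\top\nabla H_1\le-z^\top J_*^\top Q\tilde x+cZ|\tilde x|^2 .
\end{equation}
The first term on the right is only linear in $\tilde x$. We remove it with three cross terms.

Since $S^\top L_m^{-1}+L_m^{-1}S=-2R_{2*}\preceq0$, the spectrum of $S$ lies in the closed left half-plane. As $A$ is Hurwitz, the Sylvester equation $S^\top X+XA=J_*^\top Q$ has a solution $X$. By (\ref{fro}) and (\ref{lin}),
\begin{equation}\label{a2}
\frac{d}{dt}z^\top X\tilde x=z^\top J_*^\top Q\tilde x-z^\top XP_*e+O\big(Z(|\tilde x|^2+|e|^2)\big).
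\end{equation}
Next put $Y=(S^\top-\gamma I)^{-1}XP_*$. Because $\gamma\ge1$, this matrix is well defined, with $\|Y\|\le c/\gamma$ and $\|\dot Y\|\le c\dot\gamma/\gamma^2$. Using $\dot p=-\gamma e$ and $p=e+r$, we find
\begin{equation}\label{a3}
\frac{d}{dt}z^\top Yp=z^\top XP_*e+z^\top S^\top Yr+\Delta_1^\top Yp+z^\top\dot Yp .
\end{equation}
Finally, (\ref{zz}) and $\dot{\tilde\Theta}=r\xi^\top$ give
\begin{equation}\label{a4}
z^\top S^\top Yr=\operatorname{tr}\big(\Theta_z^\top S^\top Y\dot{\tilde\Theta}\big)+O(|\eta||r|).
\end{equation}
Define
\[
V=H_2+z^\top X\tilde x+z^\top Yp-\operatorname{tr}\big(\Theta_z^\top S^\top Y\tilde\Theta\big).
\]
Combining (\ref{a1})--(\ref{a4}) with $|p|\le\sqrt{\gamma E}$ and $\|\tilde\Theta\|\le\sqrt E$, we obtain
\[
\dot V\le cZ(|\tilde x|^2+|e|^2)+c\big(|\eta||r|+|\Delta||p|\big)+c\,\dot\gamma\gamma^{-3/2}Z\sqrt E .
\]
Over $[0,t]$, the first term integrates to $O(Z(t))$. The other two integrate to $o(Z(t)^2)$, by (\ref{small}) and $\int_0^\infty\dot\gamma\gamma^{-3/2}dt\le2$. Also $|V-H_2|\le cZ(1+\sqrt E)=o(Z^2)$. Hence $|z(t)|^2\le cH_2=o(Z(t)^2)$. This is impossible, since $|z(t)|=Z(t)-1$ at arbitrarily large times. So $z$ is bounded.

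\emph{Step 5: the gain is bounded.} Now $b$, and hence $\xi$, is bounded. From $\tilde x,e\in L^2$ and (\ref{cl}) we get $w\in L^2$, so $(1+\rho)(\rho+|w|^2)\in L^1$. The last term of (\ref{k}) vanishes once $k\ge\sup|\xi|^2$. As $\nu=0$, the nondecreasing function $k$ is bounded and converges. By Lemma~\ref{lm2}, the whole state stays in a compact subset of its domain. Thus $u$ and $\dot e$ are bounded, and $e\to0$ by Barbalat's lemma. It follows that
\[
G(u-d+J_nz)=-P(\nabla H_1+e)\to0,
\]
which completes the proof.\eop

\begin{remark}\label{re1}
With (M2) the proof is local in $x$. It applies unchanged if $\mathcal D$ is the component of $\{H_1<\kappa\}$ containing $x^*$ and its closure is a compact subset of the region of attraction of an asymptotically stable $x^*$. No smallness of the disturbance or of the initial estimation error is needed.

The error system also has a PH form. Let $\zeta=(x,\eta,\operatorname{vec}\tilde\Theta,p/\sqrt\gamma)$ and $\bar H=H_1+E/2$. By Lemma~\ref{lm1}, (\ref{cl}) and (\ref{H1}), we have $\dot\zeta=\mathfrak F\nabla\bar H+\mathfrak G\Delta$, with matrices depending on $x,\xi,\gamma,\dot\gamma$. The inequalities in (\ref{E}) and (\ref{H1}) are algebraic in $\nabla\bar H$ and $\Delta$, so setting $\Delta=0$ in them gives $\mathfrak F+\mathfrak F^\top\preceq0$. The coupling and the state dependence of the generator enter through the port $\Delta$.\hfill$\square$
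\end{remark}

\subsection{Unmatched interconnection}
If $J$ has a component outside the range of $G$, part of $b$ cannot be cancelled and must die out through dissipation. We first take $G^\top J=0$, which is the geometry of~\cite[Theorem~3]{h1}. The following assumption is what LaSalle's principle would require if $d$ were measured and cancelled and damping were injected.

\begin{asum}\label{as3}
If a solution of (\ref{dyn}) with $u=d$ is bounded on $\R$, and $G^\top\nabla H_1$, $R_1\nabla H_1$ and $R_2z$ vanish along it, then $x\equiv x^*$.\hfill$\square$
\end{asum}

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1} and~\ref{as3} hold, with $n'\le N$, $G^\top J=0$ and $R_2\succeq0$. Apply (\ref{fil}), (\ref{con}) with (M1) and $\nu=0$. For every initial state with $k(0)\ge0$, the solution exists for all $t\ge0$, the signals $x,\omega,u$ are bounded, $\hat b-b\in L^2$, and $x\to x^*$. If $x-x^*\in L^2$, all controller states are bounded as well.\hfill$\square$
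\end{theorem}

\pf Now $(I-P)J=J$, so by (\ref{cl}) the interconnection remains power preserving:
\begin{equation}\label{HH}
\dot H\le-|\nabla H_1|_{R_1}^2-|z|_{R_2}^2-\tfrac12|P\nabla H_1|^2+\tfrac12|e|^2 .
\end{equation}
With (\ref{E}) and (\ref{mis}), this gives $\frac{d}{dt}(H+E/2)\le c\dot k(1+H+E/2)$. Hence $z$ is tame, and $e\in L^2(0,T)$ by Lemma~\ref{lm2}. Then (\ref{HH}) bounds $x$ and $z$. By Lemma~\ref{lm2} again, $T=\infty$ and $e$ is bounded. So $\hat b=b+e$ and $u$ are bounded.

The three dissipation terms in (\ref{HH}) are integrable, and $(x,\omega)$ solves (\ref{dyn}) with $u=d$ up to the $L^2$ term $-P(\nabla H_1+e)$. Lemma~\ref{lm4} and Assumption~\ref{as3} give $x\to x^*$.

Suppose finally that $\tilde x\in L^2$. Then $\dot{\tilde x}-J_*z$ and $\dot z-Sz$ are in $L^2$. Lemma~\ref{lm3}, with state $(\tilde x,z)$ and output $\tilde x$, gives $J_*z\in L^2$. Hence $w=\dot x+e\in L^2$, and boundedness follows as in Step~5 above.\eop

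For a general $J$, the matched disturbance $d$ is no longer a function of $x$ and $b$. It can still be reconstructed dynamically if $G_\omega^\top$ vanishes on $\mathcal N$. This holds when $\mathcal N=\{0\}$, and it holds for every $L_m$ when the ranges of $J_*$ and $G_*$ intersect only at zero. If the unactuated directions are damped, a simpler controller then suffices.

\begin{theorem}\label{th3}
Let Assumption~\ref{as1} hold, with $n'\le N$ and $J(x)$ arbitrary. Suppose that $R_2\succeq0$, $G_\omega^\top\mathcal N=\{0\}$, $Q\succ0$, and $R_1+GG^\top\succ0$ for all $x$. With $y=G^\top\nabla H_1$, apply (\ref{fil}) and
\begin{equation}\label{con2}
u=\hat\Theta_d\xi-(1+k)^2y,\qquad \dot{\hat\Theta}_d=-y\xi^\top,\qquad \dot k=\rho_0(x).
\end{equation}
For every initial state with $k(0)\ge0$, all signals are bounded on $[0,\infty)$, $x-x^*\in L^2$, and $x\to x^*$.\hfill$\square$
\end{theorem}

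\pf Lemma~\ref{lm1} gives $d=\Theta_d\xi+K_d\eta$. Choose $M_d\succ0$ with $\frac{d}{dt}|\eta|^2_{M_d}\le-|K_d\eta|^2+c|\Delta|^2$, and let
\[
V=1+H+\tfrac12\|\hat\Theta_d-\Theta_d\|^2+\frac{|\eta|_{M_d}^2}{(1+k)^2}.
\]
The power balance of (\ref{dyn}) is $\dot H\le-|\nabla H_1|_{R_1}^2+y^\top(u-d)$. The parameter error cancels in $\dot V$, and Young's inequality with (\ref{mis}) gives
\begin{align*}
\dot V&\le-|\nabla H_1|^2_{R_1}-(1+k)^2|y|^2-y^\top K_d\eta+\frac{c|\Delta|^2-|K_d\eta|^2}{(1+k)^2}\\
&\le-|\nabla H_1|^2_{R_1}-\tfrac12|y|^2+\frac{c\dot k}{(1+k)^2}V .
\end{align*}
The integral of $\dot k/(1+k)^2$ is at most one. Hence $V$ is bounded on the maximal interval of existence, and the two dissipation terms are integrable there. As $x$ is bounded and $R_1+GG^\top\succ0$, we get $\nabla H_1\in L^2$.

By Assumption~\ref{as1}, $x^*$ is the only critical point of $H_1$. Since $Q\succ0$, we have $|\tilde x|\le c|\nabla H_1|$ on compact sets. Thus $\tilde x\in L^2$, and $k$ is bounded. Boundedness of $V$ and Lemma~\ref{lm1} now bound all states. The solution is therefore global, and $x\to x^*$ by Barbalat's lemma.\eop

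\textbf{Discussion:} Two examples show that Assumption~\ref{as1} alone is not enough for boundedness, nor for convergence with an unmatched interconnection. Both apply to every input, even when $L_m$ and $\omega$ are known. In both, $H_1=\frac12|x|^2$, $m=n'=1$, $L_m=1$, $F_2=0$ and $G_\omega=2$.

First take
\[
F_1=\begin{bmatrix}-1&-x_2\\x_2&0\end{bmatrix},\qquad G=J=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Assumption~\ref{as1} holds by LaSalle's principle, and $\mathcal N=\{0\}$. Of the hypotheses of Theorem~\ref{th1}(ii), only stabilizability fails. Since $\dot x_2=x_1x_2$ and $\dot\omega=-x_1$, the quantity $x_2\exp(\omega)$ is conserved. If $x_2(0)\ne0$, then $x\to0$ forces $\omega\to\infty$.

Next take
\[
F_1=\begin{bmatrix}-1&0&0\\0&-1&1\\0&-1&0\end{bmatrix},\qquad
G=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad J=\begin{bmatrix}0\\1\\0\end{bmatrix}.
\]
Here $F_1$ is Hurwitz, $\mathcal N=\{0\}$, and $\omega-x_3$ is conserved. If $x\to0$, then $\dot x_2=-x_2+x_3+\omega$ tends to $\omega(0)-x_3(0)$, which must therefore be zero. So neither Assumption~\ref{as3} nor the damping condition of Theorem~\ref{th3} can simply be deleted. The example also shows that~\cite[Lemma~1]{h1}, which is stated for arbitrary $J$, needs a hypothesis of this kind.

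Some limitations remain. In Theorem~\ref{th1}(i) the gain may diverge, and it does when $\nu=1$. We do not know whether detectability can be removed from Theorem~\ref{th1}(ii) when $J\neq0$. The gain never decreases, and no robustness to measurement noise is claimed.

\begin{remark}\label{re2}
The rank condition of~\cite[Theorem~2]{h1} makes $B=-G(G_\omega^\top-J_n)$ injective, so it implies $\mathcal N=\{0\}$ for every $L_m$. Theorem~\ref{th1}(i) thus recovers the convergence asserted there, with an adaptive gain in place of fixed gains. It also allows $n'>m$, active generators, and unknown $F_2$, $J_n$ and $G_\omega$. Part (ii) adds boundedness of all signals, which by the first example cannot follow from the hypotheses of that theorem. In addition, the update laws of~\cite{h1} contain $\dot F_2$ or $\dot G$, which involve $\dot x$ when these matrices depend on the state, whereas (\ref{con}) and (\ref{con2}) do not.

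Theorem~3 of~\cite{h1} requires, among other identities, $G_\omega^\top\Omega_m(\hat\omega)=0$. Here $\Omega_m(\hat\omega)$ is the matrix of the map $L\mapsto L\hat\omega$ on symmetric matrices. This map is onto whenever $\hat\omega\ne0$, so for $G_\omega\neq0$ the identity forces $\hat\omega=0$ unless the structure of $L_m$ is restricted. Theorems~\ref{th2} and~\ref{th3} place no condition on the estimator state.

Compared with~\cite{h2}, Theorem~\ref{th1} allows the plant to drive and modulate the generator, assumes no integrability of the resulting variations, and needs no map $\beta$. Its local version has a region of validity that is independent of the disturbance. On the other hand, \cite{h2} covers exogenous drifts that are not of the form (\ref{dyn}) and does not need Assumption~\ref{as2}.\hfill$\square$
\end{remark}

\appendices
\section{Parametrization of the Disturbance}\label{apA}
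We prove Lemma~\ref{lm1}. Let $\Pi$ be the spectral projector of $S$ onto $\mathcal S$, and let $W=((S+I)|_{\mathcal S})^{-1}\Pi$. Then $W$ commutes with $S$, and $W(S+I)=\Pi$. Let $\eta$ consist of
\[
\eta_s=(I-\Pi)z\in\ker\Pi,\qquad \eta_j=\xi_j-B_*W^{j+1}z\quad(0\le j\le N).
\]
From (\ref{fro}) and (\ref{fil}),
\begin{align*}
\dot\eta_s&=S\eta_s+(I-\Pi)\Delta_1,\\
\dot\eta_0&=-\eta_0+B_*\eta_s+\Delta_2-B_*W\Delta_1,\\
\dot\eta_j&=-\eta_j+\eta_{j-1}-B_*W^{j+1}\Delta_1\qquad(1\le j\le N).
\end{align*}
This system is block triangular, and $S$ is Hurwitz on $\ker\Pi$. This proves 1).

Put $\mathcal O=\operatorname{col}(B_*W^2,\dots,B_*W^{N+1})$, so that $\xi=\mathcal O\Pi z+\operatorname{col}(\eta_1,\dots,\eta_N)$. Suppose that $v\in\mathcal S$ and $\mathcal Ov=0$. Since $\dim\mathcal S\le N$, the Cayley--Hamilton theorem gives $B_*\pi(W)W^2v=0$ for every polynomial $\pi$. On $\mathcal S$, both $W^{-1}$ and $S=W^{-1}-I$ are polynomials in $W$. Hence $v\in\mathcal N$. A matrix $C$ that vanishes on $\mathcal N$ therefore factors on $\mathcal S$ as $\Theta_C\mathcal O$, and
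\[
Cz=\Theta_C\xi-\Theta_C\operatorname{col}(\eta_1,\dots,\eta_N)+C\eta_s .
\]
This proves 2).

The subspace $\mathcal N$ is $W$-invariant, so 2) applies to $C=B_*W$. Thus $\xi_0=\eta_0+B_*Wz$ is linear in $(\xi,\eta)$, and 3) follows from (\ref{fil}).\eop

\section{Two Standard Facts}\label{apB}
\begin{lem}\label{lm3}
If $\dot g=\mathcal Ag+v$, with $\mathcal A$ and $C$ constant, then
\[
\int_0^t|C\mathcal Ag|^2\le c+c\int_0^t\big(|Cg|^2+|v|^2\big).
\]
\end{lem}
\pf Both $C$ and $C\mathcal A$ vanish on the unobservable subspace of $(C,\mathcal A)$. Passing to the quotient, we may assume that the pair is observable. Choose $\Lambda$ with $\mathcal A-\Lambda C$ Hurwitz. Then $\dot g=(\mathcal A-\Lambda C)g+\Lambda Cg+v$, and the finite $L^2$ gain of this system bounds $\int_0^t|g|^2$ as required.\eop

\begin{lem}\label{lm4}
Let $\zeta$ be a bounded solution of $\dot\zeta=g(\zeta)+v$ on $[0,\infty)$, with $g$ continuous and $v\in L^2$. Let $\ell\ge0$ be continuous, with $\ell(\zeta)\in L^1$. Then every limit point of $\zeta$ lies on a solution of $\dot\zeta=g(\zeta)$ that is bounded on $\R$ and along which $\ell=0$.
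\end{lem}
\pf Let $t_i\to\infty$ with $\zeta(t_i)$ convergent. The shifts $\zeta(t_i+\cdot)$ are bounded, and they are equicontinuous by the Cauchy--Schwarz inequality. A subsequence therefore converges uniformly on compact subsets of $\R$. For each $s>0$, the integrals of $|v|$ and $\ell(\zeta)$ over $[t_i-s,t_i+s]$ tend to zero. Passing to the limit in the integral form of the equation proves the claim.\eop

\end{document}
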